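# A short proof that optimal frigate routing in anti-submarine operations is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the anti-submarine warfare (ASW) game of Laan et al., in which an agent routes frigates and helicopters on a network of cells against an intruder who knows the frigates' routes. Laan et al. proved that solving the agent's integer linear program is NP-hard. Their argument combines a reduction from set covering with total unimodularity and linear programming duality. We give a direct proof by adapting the Hamiltonicity argument known from patrolling games. The frigate moves on the input graph itself, the intruder waits at a vertex, and the optimal value follows from one telescoping sum and an explicit 0–1 solution. The proof needs one frigate, no helicopters, a fixed target, and detection only in the frigate's own cell. As in the original result, the network is arbitrary and each player has its own set of allowed moves.

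**Keywords:** Anti-submarine warfare, game theory, integer programming, computational complexity

## 1. Introduction

A high-value unit (HVU), such as a tanker, relies on its escorts to detect a hostile submarine before it attacks. Frigates are easy to observe, so a cautious planner assumes that the submarine knows where they will be. In this paper, we discuss why the best deployment under this assumption is hard to compute.

Brown et al. [1] modeled the protection of a stationary HVU as a zero-sum game. Laan et al. [2] allowed the HVU and the defending assets to move over time, and formulated the problem of the defender (agent) as an integer linear program (ILP). Their main theorem, Theorem 2 in [2], states that solving this ILP to optimality is NP-hard. They first identify the value of the ILP with that of the game, using total unimodularity and duality. They then encode set covering, with a path of cells for each element, a further cell for each set, and a detection matrix that links the two. We are not aware of another proof of this theorem.

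Related hardness results are known for search and patrolling. Trummel and Weisinger [3] proved that the finite-horizon problem of routing a searcher to maximize the detection probability is NP-complete. Basilico et al. [4, Theorem 3.2] used Hamiltonian circuits to show that it is NP-hard to find a deterministic patrol that intercepts every attack. Closest to our argument is an observation of Brázdil et al. [5, Section 1]: if an attack lasts as many steps as the graph has vertices, then a patroller can intercept with certainty exactly when the graph is Hamiltonian.

We take the Hamiltonicity idea from this literature. From Laan et al. we keep the idea of testing whether the value is positive. Our contribution is to show that these ideas apply to the ASW program with only two cells besides the vertices of the graph, and that the reduction can be checked on the constraints themselves. The only result we use without proof is the NP-completeness of the Hamiltonian path problem.

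Section 2 recalls the model and the ILP. Section 3 gives the proof and compares it with the original one. Section 4 concludes.

## 2. The game with a known frigate route

In this section, we state the model of [2] for one frigate and no helicopters. Hardness of this special case implies hardness of the general problem.

### 2.1 Model description

The game is played on a set of cells $C$ at times $t=0,\dots,T$. The frigate may start anywhere, and may move from $i$ to $j$ if $B^F_{ij}=1$. From cell $j$, it produces detection rate $D^F_{ij}$ in cell $i$.

The submarine (intruder) may move from $i$ to $j$ at time $t$ if $B^I_{ijt}=1$, and then incurs the current detection rate of cell $j$. Entries of $B^F$ and $B^I$ for forbidden moves are 0. The set $C$ contains a fictive cell 0 with detection rate zero. The intruder moves from cell 0 to a start cell in $C_S$ at time 0, and may return to cell 0 from a target cell in $C_T(t)$. The agent chooses the frigate's route to maximize the total detection rate on the intruder's best route.

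### 2.2 The integer linear program

Let $x_{it}$ equal 1 if the frigate is in cell $i$ at time $t$, and let $d_{it}$ be the detection rate in cell $i$ at that time. Program (8)–(19) of [2] reads as follows, where $i$ and $j$ range over $C$ unless indicated otherwise:

$$
\begin{aligned}
\max\quad & z-\sum_{i,j,t}B^I_{ijt}w_{ijt} && &&\text{(P1)}\\
\text{s.t.}\quad & \sum_i x_{it}=1, && t=0,\dots,T, &&\text{(P2)}\\
& x_{i,t-1}+x_{jt}\le 1+B^F_{ij}, && t=1,\dots,T, &&\text{(P3)}\\
& d_{it}=\sum_j D^F_{ij}x_{jt}, && t=0,\dots,T, &&\text{(P4)}\\
& u_{i,t-1}\le d_{jt}+u_{jt}+w_{ijt}, && t=1,\dots,T, &&\text{(P5)}\\
& z\le d_{j0}+u_{j0}+w_{0j0}, && j\in C_S, &&\text{(P6)}\\
& 0\le d_{j0}+u_{j0}+w_{ij0}, && &&\text{(P7)}\\
& x_{it}\in\{0,1\},\quad w_{ijt}\ge0, && t=0,\dots,T. &&\text{(P8)}
\end{aligned}
$$

We have only renamed variables: $u=-y^{(1)}$, $z=y^{(2)}$, and $w=-y^{(3)}$. With the convention $u_{iT}=0$, Constraint (P5) combines (13) and (15) of [2]. Constraint (P6) is (16), and the helicopter constraints (11) and (18) are empty.

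Constraint (P7) is (14), which is printed in [2] with $t=1$, although its derivation gives $t=0$. Our proofs cover both readings, because this constraint is not used in the upper bounds and all solutions that we construct are nonnegative.

## 3. Complexity results

A Hamiltonian path in an undirected graph is an ordering of all its vertices in which consecutive vertices are adjacent. Deciding whether a given graph has such a path is NP-complete [6, Problem GT39].

### 3.1 Reduction from the Hamiltonian path problem

We let the intruder wait at one of $n$ vertices for $n$ time steps before attacking. To be sure of meeting the intruder, the frigate must visit $n$ vertices in $n$ steps.

**Theorem 1.** *Solving ILP (8)–(19) of [2] to optimality is NP-hard. It is already NP-hard to distinguish optimal value 0 from optimal value 1 when there is one frigate, no helicopter, and one fixed target cell, all detection rates are 0 or 1, and the frigate detects only in its own cell.*

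*Proof.* Let $G$ be a graph on $V=\{1,\dots,n\}$, $n\ge2$, and let $h=n+1$. Take $C=V\cup\{0,h\}$, $T=n$, $C_S=V$, and $C_T(t)=\{h\}$ for all $t$.

- The frigate may make any move, except between two vertices that are not adjacent in $G$.
- $D^F_{ij}=1$ if $i=j\in V$, and $D^F_{ij}=0$ otherwise.
- For each $v\in V$, the intruder may move from 0 to $v$ at time 0, stay at $v$ at times $1,\dots,n-1$, and move from $v$ to $h$ at time $n$. We call this *route $v$*. The only other allowed move is the exit from $h$ to 0 prescribed by the model.

The program can be built in polynomial time. Its value is at least 0, since we may keep the frigate at $h$ and set $z$, $u$, and $w$ to zero. We show that the value is 1 if $G$ has a Hamiltonian path, and 0 otherwise.

First, consider a feasible solution with objective value $F$. Fix $v\in V$, and add Constraints (P6) and (P5) for the successive moves of route $v$. The $u$-terms cancel, and $d_{hn}=u_{hn}=0$. Since $w\ge0$ and these moves are allowed,

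$$
F\;\le\; z-\sum_{(i,j,t)\text{ on route }v}w_{ijt}\;\le\;\sum_{t=0}^{n-1}x_{vt}. \tag{1}
$$

By (P2), the right-hand sides of (1), for $v\in V$, are $n$ nonnegative integers with sum at most $n$. Hence $F\le1$, and if $F>0$, they all equal 1. In that case, the frigate visits each vertex exactly once at times $0,\dots,n-1$. By (P3), it follows a Hamiltonian path.

Conversely, let $v_0,\dots,v_{n-1}$ be a Hamiltonian path. Place the frigate at $v_t$ at time $t<n$ and at $h$ at time $n$, and define $d$ by (P4). Set

$$
z=1,\qquad w_{ijt}=1-B^I_{ijt},\qquad
u_{it}=\begin{cases}1,& i=v_s\text{ for some }s>t,\\ 0,&\text{otherwise.}\end{cases}
$$

The objective value is 1, and only (P5) and (P6) need checking. By construction,

$$
d_{jt}+u_{jt}=1\qquad\text{if } j=v_s \text{ with } s\ge t. \tag{2}
$$

For $t=0$, this gives (P6). Constraint (P5) is immediate unless $u_{i,t-1}=1$ and $w_{ijt}=0$. In that case, $i=v_s$ with $t\le s\le n-1$, and the move from $i$ to $j$ is allowed at time $t$. Thus $j=i$, and (2) gives (P5). ∎

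All input numbers are bounded by $n+1$, so the problem is strongly NP-hard. Moreover, any solution with positive value yields a Hamiltonian path. Unless P = NP, no polynomial-time algorithm can therefore guarantee a positive fraction of the optimum on all instances.

### 3.2 Time-independent moves

The proof of the theorem of Laan et al. is now complete. It uses the fact that $B^I$ may depend on time, as their model permits. Their own reduction does not need this freedom, so we show that ours can also do without it. Following their construction, we replace waiting by travel along a path of cells.

**Theorem 2.** *Theorem 1 remains true if the intruder's allowed moves, apart from the entry at time 0, do not depend on time.*

*Proof.* Replace each vertex $v$ by cells $(v,0),\dots,(v,n-1)$, of which $(v,0)$ is a start cell. At all times, allow the intruder the moves

$$
(v,0)\to(v,1)\to\dots\to(v,n-1)\to h\to0.
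$$

Forbid the frigate only the moves from $(v,k)$ to $(v',k')$ with $v$ and $v'$ not adjacent in $G$. Set $D^F_{ii}=1$ for each new cell $i$, and all other detection rates to 0.

Route $v$ now occupies $(v,t)$ at time $t<n$, so (1) holds with $x_{(v,t),t}$ in place of $x_{vt}$. Again the optimal value lies between 0 and 1. If it is positive, the frigate occupies cells $(v_0,0),\dots,(v_{n-1},n-1)$ with all $v_t$ distinct, and these vertices form a Hamiltonian path by (P3).

Conversely, given a Hamiltonian path, place the frigate at $(v_t,t)$ at time $t<n$ and at $h$ at time $n$. Define $d$, $z$, and $w$ as before. Let $u_{it}=1$ if $i=(v_s,t)$ with $s>t$, and $u_{it}=0$ otherwise. Then $d_{jt}+u_{jt}=1$ for $j=(v_s,t)$ with $s\ge t$, which gives (P6). If $u_{i,t-1}=1$ and $w_{ijt}=0$, then $i=(v_s,t-1)$ and $j=(v_s,t)$ with $s\ge t$, which gives (P5). This solution has value 1. ∎

### 3.3 Comparison of approaches

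The two proofs are compared in Table 1. For set covering, $n$ is the number of elements, $m$ the number of sets, and $k$ the size of the requested cover.

**Table 1.** Ingredients of the two proofs.

| | Laan et al. [2] | Section 3.1 |
|---|---|---|
| Reduction from | Set covering | Hamiltonian path |
| Cells besides cell 0 | $nk+m+1$ | $n+1$ |
| Auxiliary structure | A path per element and a cell per set | None |
| Detection | From a set's cell into the paths of all its elements | In the frigate's own cell |
| Value of the ILP obtained by | Total unimodularity and strong duality | Inequality (1) and a 0–1 solution |

Both reductions use one frigate, no helicopters, and a fixed target, and both separate value zero from a positive value. The consequences noted after Theorem 1 can therefore also be drawn from [2].

The restriction on detection does not follow from that reduction, which stores the set system in the detection matrix. It is a natural restriction, since the frigates in the numerical examples of [2] detect only in their own cell. Total unimodularity is still useful in justifying the ILP as a formulation of the game on general instances, but the hardness proof does not depend on it.

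## 4. Conclusions

We have given a direct proof that the agent's ILP in the ASW game with a known frigate route is NP-hard. The reason is that a frigate that must visit $n$ vertices in $n$ steps has to follow a Hamiltonian path. The difficulty is thus present without helicopters, a moving HVU, or detection at a distance.

Like the original reduction, ours uses a general network with different moves for the two players. It does not settle the complexity of the special case in which both players move on the same full rectangular grid, nor that of the sequential game in [2].
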